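# WHAT REWARD-RATE MAXIMIZATION IMPLIES ABOUT SPEED AND ACCURACY WHEN THE EVIDENCE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subject who maximizes reward rate in sequential identification has no free speed-accuracy parameter, so her behavior should be testable. The usual test, the optimal performance curve, assumes Brownian evidence. We ask what can be predicted when the evidence is only known to be independent and identically distributed. We use the model of Dayanik and Yu, with equally likely and equally rewarded hypotheses and with a geometric deadline or none. For two hypotheses we determine all pairs of error rate $e$ and normalized decision time $D$ that an optimal rule can produce. Without a deadline, and apart from a constraint due to the discreteness of time, they form the region $e(1-2e)/(1+e)\le D\le 1-2e$. A deadline adds one quadratic term to the lower bound. For $m$ hypotheses and symmetric behavior, a birthday problem gives a lower bound on $D$, which we show to be exact when $m\le4$ or the accuracy is at least $1/2$. Without symmetry, and with densities allowed to coincide, the smallest $D$ at accuracy $A$ is comparable to the distance from $mA$ to the nearest integer. This holds in the limit of fine sampling and up to factors depending only on $m$. The lower bounds rest on the fact that an optimal subject cannot profit from running her own rule again before she answers.

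**Key words.** reward-rate maximization, optimal performance curve, sequential multihypothesis testing, stochastic deadline, speed-accuracy trade-off

**AMS subject classifications.** 62L15, 62C10, 60G40

## 1. Introduction.

One attraction of reward rate as an objective is that the price of time need not be specified. Dayanik and Yu [4] showed, for sequential identification under a geometric deadline, that this price is the maximal reward rate itself. They also showed how to compute an optimal rule from the densities of the observations. An experimenter, however, sees choices, response times, and missed deadlines. The densities of the subject's internal evidence are hidden from him, and he cannot tell whether a poor fit is the fault of the subject or of the densities he assumed.

The goal of this paper is to find what reward-rate maximization predicts when the densities are left free. In each trial a hypothesis $M$ is drawn uniformly from $\{1,\dots,m\}$. Given $M=j$, the subject observes independent samples $X_1,X_2,\dots$ with density $f_j$. She stops at time $\tau$ and chooses $\mu$, and the choice registers after a further integer delay $T_0\ge1$. An independent deadline $\Theta$ satisfies $\mathbb P\{\Theta>n\}=(1-p)^n$, where $0\le p<1$, and $p=0$ means that there is no deadline. The trial lasts $T=(\tau+T_0)\wedge\Theta$ and pays $R=1_{\{\mu=M,\ \tau+T_0<\Theta\}}$. A rule is *optimal* if it maximizes $\mathbb ER/\mathbb ET$.

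We describe a rule by its accuracy and its normalized decision time,
$$A=\mathbb P\{\mu=M\mid \tau+T_0<\Theta\},\qquad D=\frac{\mathbb E[\tau\wedge\Theta]}{\mathbb E[T-\tau\wedge\Theta]},$$
and write $e=1-A$. Thus $D$ is the ratio of sampling time to nondecision time, and it equals $\mathbb E\tau/T_0$ when $p=0$. Call $(A,D)$ *attainable* if it belongs to an optimal rule for some densities $f_1,\dots,f_m$, which we allow to coincide. Put
$$\lambda=\mathbb P\{\Theta\le T_0\},\qquad D_0=\frac1{(1-p)\,\mathbb E[T_0\wedge\Theta]}.$$
Here $D_0$ is the value of $D$ for a single sample. It is negligible when sampling is fine.

The established prediction concerns two hypotheses, Brownian evidence, and no deadline. Bogacz et al. [1] showed that an optimal subject then lies on the *optimal performance curve*
$$D=\left[\frac1{e\log\frac{1-e}{e}}+\frac1{1-2e}\right]^{-1},\tag{1}$$
whatever the signal-to-noise ratio. Many human subjects are slower than (1) predicts [2]. Proposed explanations include an extra concern for accuracy and robustness to uncertain timing [1, 2, 10].

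We prove that, for two hypotheses, a pair with $D>0$ is attainable if and only if
$$D_0\le D\le1-2e\qquad\text{and}\qquad \lambda D^2+(1+e)D\ge e(1-2e).\tag{2}$$
No symmetry is assumed of the densities or of the rule. For $p=0$ the second condition reads
$$D\ge\left[\frac1e+\frac3{1-2e}\right]^{-1},$$
which may be set beside (1). Hence *a subject who is slower than the curve, up to $D=1-2e$, is exactly optimal for some evidence, while a subject who violates (2) is optimal for none.*

With more hypotheses, symmetry matters. Call a rule *unbiased* if its mean trial length is the same under every hypothesis and $\mathbb P\{\mu=i,\ \tau+T_0<\Theta\mid M=j\}$ depends only on whether $i=j$. This is a property of observed behavior. We find the exact region for optimal unbiased rules when $m\le4$, and for every $m$ when
$$A\ge\min\{1/2,\ (3/(m-1))^{1/3}\}.\tag{3}$$
Without a deadline, its lower edge tends to $D=e$ as $m\to\infty$. For arbitrary optimal rules we show that $D\ge\operatorname{dist}(mA,\mathbb Z)/(12m^3)$. This bound is sharp up to the constraint $D\ge D_0$ and a factor depending only on $m$. So *an optimal subject can be very fast only if her accuracy is close to a multiple of $1/m$.*

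The closest earlier results are (1), its variants in [1, 10], and the link between reward rate and Bayes risk in [4]. That link is an instance of Dinkelbach's method [5]. Fudenberg, Strack, and Strzalecki [8] show that, for Brownian evidence, optimal stopping places essentially no restriction on behavior if the cost of time may vary freely. Here the evidence is free and the cost is fixed by the objective. Tests of the diffusion model [7] and of the efficiency of a sequential test [6] ask other questions, and neither concerns whether the chosen trade-off maximizes reward rate. Testing optimality through deviations built from observed behavior is the method of revealed preference; see Caplin and Dean [3] for costly information acquisition. Our deviations repeat the subject's whole rule. To our knowledge, the region (2) is new even without a deadline.

In section 2 we derive the inequalities that rule out profitable repetition and introduce the extremal experiments. In section 3 we prove the three results above. Section 4 gives numerical examples.

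## 2. Multihypothesis sequential testing: Replaying an optimal rule.

This section provides three tools:

- an optimal rule minimizes a Bayes risk whose sampling cost is observable (section 2.1);
- running that rule again cannot lower the risk (section 2.2);
- if mean trial length does not depend on the hypothesis, the same response probabilities and $D$ are optimal for evidence that arrives in occasional reports (section 2.3).

### 2.1. Performance and Bayes risk.

Take the densities with respect to a probability measure $\nu$, and let $\mathbb P_j,\mathbb E_j$ denote conditioning on $M=j$. Behavior after the deadline is irrelevant, so we regard $\tau$ as a stopping time of the samples alone. When $p=0$ we require $\mathbb E\tau<\infty$, since other rules have rate zero. Set
$$q=1-p,\qquad \rho=q^{T_0}=1-\lambda,\qquad t_0=\mathbb E[T_0\wedge\Theta],$$
so that $\lambda=pt_0$. For a given rule let
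$$t_j=\mathbb E_j[\tau\wedge\Theta]=\sum_{n\ge0}q^n\,\mathbb P_j\{\tau>n\},\qquad z_j=\mathbb E_jq^\tau=1-pt_j,$$
and let $t,z$ be their averages over $j$. Then $\mathbb ET=t+zt_0$, $\mathbb ER=\rho zA$, and $D=t/(zt_0)$. Therefore
$$z=\frac1{1+\lambda D},\qquad c:=\frac{\mathbb ER}{\mathbb ET}=\frac{\rho A}{t_0(1+D)}.\tag{4}$$

A rule with $\tau=0$ has $(A,D)=(1/m,0)$. Every other rule has $\tau\ge1$, hence $t\ge1$ and $z\le q$. Comparing its rate with that of a guess, we see that every optimal rule with $D>0$ satisfies
$$D_0\le D\le mA-1.\tag{5}$$

The following is the equivalence of [4], in the form we need.

**Proposition 1.** *A rule with reward rate $c>0$ is optimal if and only if it minimizes*
$$\sum_{j=1}^m\big(\gamma t_j+\mathbb E_j[q^\tau1_{\{\mu\ne j\}}]\big),\qquad\text{where }\gamma=c+p.$$

*Proof.* The rule makes $\mathbb ER-c\,\mathbb ET$ zero, so it is optimal exactly when it maximizes this difference. For any rule, the difference equals $\rho\big(1-\gamma t-\mathbb E[q^\tau1_{\{\mu\ne M\}}]\big)-ct_0$. ∎

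For the rule under study, with $\gamma$ given by its own rate, put
$$k_j=\gamma t_j,\qquad k=\gamma t,\qquad v=k+ze,\qquad \kappa=\frac{\rho AD}{1+D}.$$
The number $v$ is its average risk. From (4),
$$k=1-z+z\kappa\le D,\qquad 1-v=\frac A{1+D}.\tag{6}$$

For $w\in\mathbb R_+^m$ write $|w|=\sum_jw_j$, $\|w\|=\max_jw_j$, and $\ell(w)=|w|-\|w\|$. Products of vectors are coordinatewise. Keeping $\gamma$ fixed, define
$$W(w)=\inf_{(\tau,\mu)}\sum_jw_j\big(\gamma t_j+\mathbb E_j[q^\tau1_{\{\mu\ne j\}}]\big).$$
As an infimum of nonnegative linear functions, $W$ is nondecreasing, concave, and positively homogeneous.

Truncating a rule at time $n$ adds at most $\sum_jw_jq^n\mathbb P_j\{\tau>n\}$ to its risk, and this tends to zero. So $W$ is the decreasing limit of the finite-horizon values, and
$$W(w)=\min\Big\{\ell(w),\ \gamma|w|+q\int W(wf(x))\,\nu(dx)\Big\},\qquad f=(f_1,\dots,f_m).\tag{7}$$
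By induction on the horizon, any function satisfying (7) with "$\le$" is at most $W$. The same comparison holds on any cone closed under the updates $w\mapsto wf(x)$.

The stopping region for answer $i$ is
$$\Gamma_i=\{w:\ W(w)=|w|-w_i\}.$$
It is a convex cone containing the unit vector $\mathbf e_i$, and $w_i=\|w\|$ on it.

### 2.2. Replay inequalities.

For an optimal rule let $b_i\in\mathbb R^m_+$ have coordinates $b_i(j)=\mathbb E_j[q^\tau1_{\{\mu=i\}}]$. The number $\rho\,b_i(j)$ is the probability under hypothesis $j$ that answer $i$ registers.

**Proposition 2.** *Every optimal rule has the following properties.*

(a) *$b_i\in\Gamma_i$ for every $i$.*

(b) *$W(w)\le\sum_jw_jk_j+\sum_iW(wb_i)$ for every $w$.*

(c) *If $m=2$ and $w\in\Gamma_1$, then $W(w)\le w_1\min(k_1,k_2)+w_2k_2+\sum_iW(wb_i)$.*

*Proof.* (a) The event $\{\mu=i\}$ contributes $|b_i|-b_i(i)$ to the error part of the risk. Suppose that $W(b_i)$ were smaller. In place of answering $i$, the subject could apply a nearly optimal rule for the weights $b_i$ to the subsequent samples. This would lower her risk, contrary to Proposition 1.

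(b) Define the slack
$$s(w)=\gamma|w|+q\int W(wf(x))\,\nu(dx)-W(w)\ge0.$$
Let $\mathbb E^\nu$ denote expectation when the samples have law $\nu$, and let $L_n=f(X_1)\cdots f(X_n)$. Telescope up to $\tau\wedge n$ and let $n\to\infty$. The remainder vanishes because $q^n\mathbb P_j\{\tau>n\}\to0$, and we obtain
$$\begin{aligned}W(w)+\mathbb E^\nu\sum_{n<\tau}q^ns(wL_n)&=\sum_jw_jk_j+\mathbb E^\nu[q^\tau W(wL_\tau)]\\&\le\sum_jw_jk_j+\sum_iW(wb_i).\end{aligned}\tag{8}$$
The inequality holds because $W$ is an infimum of linear functions and $\mathbb E^\nu[q^\tau L_\tau1_{\{\mu=i\}}]=b_i$. Dropping the slack gives (b).

(c) If $u\in\Gamma_1$ and $x\ge0$, then $W(u+x\mathbf e_1)=u_2=W(u)$. Since $W$ is nondecreasing,
$$s(u+x\mathbf e_1)\ge s(u)+\gamma x\ge\gamma x.$$
When $L_n(1)\ge L_n(2)$, apply this with $u=L_n(2)w$ and $x=w_1(L_n(1)-L_n(2))$. As $s\ge0$, we have in all cases
$$s(wL_n)\ge\gamma w_1\big(L_n(1)-L_n(2)\big).$$
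The slack term in (8) is therefore at least $w_1(k_1-k_2)^+$. ∎

Part (c) says that a replay may be charged the smaller of the two sampling costs under the favored hypothesis. It is this refinement that will handle asymmetric rules.

### 2.3. Report experiments.

Let $P$ be an $m\times m$ stochastic matrix with trace $mA$ and columns $P^1,\dots,P^m$, and let $D\ge D_0$. In the *report experiment* $(P,D)$, each sample is blank with probability $1-\theta$ under every hypothesis, where $\theta=D_0/D$. Otherwise it is a report, which equals $i$ with probability $P_{ji}$ under hypothesis $j$.

The *first-report rule* waits for a report and gives it as the answer. For this rule,
$$t=\frac1{1-q(1-\theta)},\qquad z=q\theta t,$$
so its performance is $(A,D)$. Let $\gamma$ be determined by its rate. Eliminating the blank outcome from (7) gives
$$W(w)=\min\Big\{\ell(w),\ k|w|+z\sum_iW(wP^i)\Big\}.\tag{9}$$
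The comparison principle carries over to positively homogeneous functions satisfying (9) with "$\le$". By (6), the gain from sampling, $G=\ell-W\ge0$, satisfies
$$\begin{aligned}G(w)&=\max\Big\{0,\ z\Big[\varphi(w)+\sum_iG(wP^i)\Big]\Big\},\\ \varphi(w)&=\sum_i\|wP^i\|-(1+\lambda D)\|w\|-\kappa|w|.\end{aligned}\tag{10}$$

**Proposition 3.** *The first-report rule is optimal if and only if $D\le mA-1$ and $P^i\in\Gamma_i$ for every $i$.*

*Proof.* Necessity follows from (5) and Proposition 2(a), since $b_i=zP^i$. Conversely, if $P^i\in\Gamma_i$ for all $i$, then (9) gives $W(1,\dots,1)=\min\{m-1,mv\}$. By (6), this equals the rule's own risk $mv$ when $D\le mA-1$. Apply Proposition 1. ∎

**Corollary 4.** *Suppose that an optimal rule has $D>0$ and $t_1=\dots=t_m$. Let $P_{ji}=b_i(j)/z$. Then the first-report rule is optimal in the report experiment $(P,D)$.*

*Proof.* The two rules have the same $A$, $D$, $\gamma$, $k$, and $z$. By Proposition 2(b), the original function $W$ satisfies (9) with "$\le$". It is therefore at most the value function of the report experiment. So each $P^i$, which lies in the original region $\Gamma_i$, also lies in the new one. ∎

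## 3. Multihypothesis sequential testing: Attainable performance.

We now establish, in turn,

- the region for unbiased rules, whose lower edge comes from a birthday problem (section 3.1);
- that for two hypotheses, bias does not enlarge the region (section 3.2);
- that for more hypotheses it does, and that the fastest optimal rules have accuracy near a multiple of $1/m$ (section 3.3).

### 3.1. Unbiased rules.

Write $(n)_r=n(n-1)\cdots(n-r+1)$. For $\beta>0$ define
$$\omega_{n,r}=\frac{(n)_r}{(\beta+n)^{r+1}},\qquad H_n(\beta)=\frac{\sum_{r=0}^nr\,\omega_{n,r}}{\sum_{r=0}^n\omega_{n,r}}.$$

**Proposition 5.** *Let $A<1$ and $D>0$. If an unbiased optimal rule has performance $(A,D)$, then (5) holds and*
$$D\ge\frac{mA-1}{m-1}\,H_{m-1}(\beta),\qquad \beta=\frac{(m-1)(A+\lambda D)}{1-A}.\tag{11}$$
*Conversely, suppose that $m\le4$ or that (3) holds. Then every pair satisfying (5) and (11) belongs to an unbiased optimal rule for some distinct densities.*

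For $A=1$, condition (5) alone is necessary and sufficient, by Proposition 3 with $P$ the identity matrix. For $A<1$ we use the notation
$$N=m-1,\qquad \Lambda=\frac{NA}{1-A},\qquad \sigma=\Lambda+N,\qquad \alpha=\sigma\lambda D.$$
Then $\beta=\Lambda+\alpha$, and (5) implies $\Lambda>1$.

We first show that, if $m\le4$ or (3) holds, then
$$n\mapsto\frac{H_n(\beta)}{\Lambda+n}\quad\text{is nondecreasing on }\{1,\dots,N\}.\tag{12}$$
Put $y=\beta+2>3$. Direct evaluation gives
$$H_1=\frac1y,\qquad H_2=\frac{2y+4}{y^2+2y+2},\qquad H_3=\frac{3y^2+18y+33}{y^3+6y^2+15y+16}.$$
The inequalities $H_2\ge\frac32H_1$ and $H_3\ge\frac43H_2$ reduce to
$$y^2+2y-6\ge0,\qquad y^4+8y^3+9y^2-62y-58\ge0,$$
and both hold for $y\ge3$. Since $\Lambda>1$, this proves (12) for $m\le4$.

For general $m$, let $\psi(u)=(1+u)\exp(-u)\le1$. Expanding the powers of $1+u$ shows that $H_n=nJ_n/I_n$, where
$$I_n=\int_0^\infty\exp(-\beta u)\,\psi(u)^n\,du,\qquad J_n=\int_0^\infty u\exp(-(\beta+1)u)\,\psi(u)^{n-1}\,du.$$
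The sequence $I_n$ decreases, and $J_n$ is log-convex by the Cauchy–Schwarz inequality. Hence
$$\frac{n\,H_{n+1}}{(n+1)H_n}\ge\frac{J_2}{J_1}=1-\frac3{y^2}+\frac2{y^3}\ge1-\frac3{(\Lambda+2)^2}.$$
For (12) we need the left side to be at least $1-\Lambda/((n+1)(\Lambda+n))$ for $1\le n<N$. It is enough that
$$3N(\Lambda+N-1)\le\Lambda(\Lambda+2)^2.$$
If $A\ge1/2$, then $N\le\Lambda$, and this follows from $6\Lambda-3\le(\Lambda+2)^2$. If $NA^3\ge3$, it follows from $\Lambda^3=\sigma A\Lambda^2\ge\sigma N^2A^3\ge3N\sigma$. This proves (12).

*Proof of Proposition 5.* By Corollary 4 and Proposition 3, it suffices to study the report experiment with $P_{ii}=\Lambda/\sigma$ and $P_{ji}=1/\sigma$ for $j\ne i$. We must decide when $G(\Lambda,1,\dots,1)=0$. The function $G$ is symmetric, and it is convex on the set where a given coordinate is maximal. Up to the factor $1/\sigma$, report $i$ multiplies coordinate $i$ by $\Lambda$.

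For $0\le r\le n\le N$, consider the state with $r+1$ coordinates equal to $\Lambda$, another $n-r$ equal to $1$, and the rest zero. Let $x_{n,r}$ be the value of $G$ there. Let $x'_{n,r}$ be the value after one leading coordinate is raised to $\Lambda^2$.

Put $C=\sigma\kappa=\rho\Lambda D/(1+D)<\Lambda$. At this state, $\sigma\varphi$ equals
$$\varphi_{n,r}=r(\Lambda-1)(\Lambda-C)-\alpha\Lambda-C(\Lambda+n).$$
We have $z/\sigma=1/(\beta+N)$, and reports naming a zero coordinate leave the state unchanged. So (10) becomes
$$(\beta+n)x_{n,r}=\max\{0,\ \varphi_{n,r}+(n-r)x_{n,r+1}+(r+1)x'_{n,r}\}.\tag{13}$$
The inequality $\sum_r\omega_{n,r}\varphi_{n,r}\le0$ is equivalent to
$$H_n(\beta)(\Lambda-1)(\Lambda-C)\le\alpha\Lambda+C(\Lambda+n).\tag{14}$$
Moreover,
$$\Lambda-C=\frac{\Lambda(1+\lambda D)}{1+D},\qquad \alpha\Lambda+C\sigma=\sigma D(\Lambda-C),\qquad \frac{\Lambda-1}{\sigma}=\frac{mA-1}{m-1}.$$
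Thus (14) for $n=N$ is exactly (11).

(a) *Necessity.* Suppose that $x_{N,0}=0$. Drop the nonnegative terms $x'_{N,r}$ from (13) and iterate over $r$. This gives $0\ge\sum_r\omega_{N,r}\varphi_{N,r}$, which is (11). The corresponding deviation replays the rule until some answer has occurred twice.

(b) *Sufficiency.* Assume (11). By (12), inequality (14) holds for every $1\le n\le N$. We prove that $x_{n,0}=0$ by induction on $n$, the case $n=0$ being clear.

The state defining $x'_{n,r}$, divided by $\Lambda$, has one coordinate equal to $\Lambda$, $r$ equal to $1$, and $n-r$ equal to $1/\Lambda$. Replace each coordinate $1/\Lambda$ independently by $1$ with probability $1/\Lambda$, and by $0$ otherwise. This preserves the mean. By the induction hypothesis, $G$ vanishes at the resulting state unless every replacement is $1$. Convexity therefore gives
$$x'_{n,r}\le\Lambda^{1+r-n}x_{n,0}.$$

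Suppose that $x_{n,0}>0$. Let $r^*\le n$ be the largest index such that $x_{n,0},\dots,x_{n,r^*}$ are all positive. Iterating (13) yields
$$x_{n,0}\le\sum_{r\le r^*}\omega_{n,r}\varphi_{n,r}+x_{n,0}\sum_{r\le n}(r+1)\,\omega_{n,r}\Lambda^{1+r-n}.\tag{15}$$
The numbers $\varphi_{n,r}$ increase with $r$, and their full weighted sum is nonpositive by (14). So the first sum in (15) is nonpositive.

For the second sum, let $\zeta=\Lambda(n+1)/(\Lambda+n)\ge1$. Since $\beta\ge\Lambda$,
$$(r+1)\,\omega_{n,r}\Lambda^{1+r-n}\le\frac{(r+1)(n)_r}{(n+1)^{r+1}}\cdot\zeta^{n+1}\Lambda^{-n}.$$
The fractions on the right sum to one. They are the distribution of the time of the first repetition in the birthday problem with $n+1$ days. Also,
$$\zeta^{n+1}\Lambda^{-n}=\Lambda\Big(\frac{n+1}{\Lambda+n}\Big)^{n+1}<1$$
by the inequality of arithmetic and geometric means. Now (15) gives $x_{n,0}<x_{n,0}$, a contradiction. Hence $x_{N,0}=0$. ∎

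*Remark 6.* Fix $A\in(0,1)$, $D$, and $\lambda$, and let $m\to\infty$. Then (3) eventually holds. The normalized weights $\omega_{N,r}$ converge, with geometric domination, to a geometric law with mean $(1-A)/(A+\lambda D)$. So (11) tends to
$$D(A+\lambda D)\ge A(1-A),$$
which is $D\ge e$ when there is no deadline.

### 3.2. Two hypotheses.

When a rule is biased, a deviation that works on average in the symmetric case may fail. We show that one of two deviations, both made after the same answer, always succeeds below the symmetric boundary.

**Proposition 7.** *Let $m=2$. The attainable pairs are $(A,D)=(1/2,0)$ and the pairs satisfying (2).*

*Proof.* The pair $(1/2,0)$ arises when $f_1=f_2$. Since $H_1(\beta)=1/(\beta+2)$, condition (11) for $m=2$ is the quadratic inequality in (2). Sufficiency therefore follows from Proposition 5 and the comment on $A=1$. In view of (5), it remains to prove the quadratic inequality for an arbitrary optimal rule.

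(a) *Reformulation.* Write $b_1=(a_1,\varepsilon_2)$, $b_2=(\varepsilon_1,a_2)$, and $v_j=k_j+\varepsilon_j$. Label the hypotheses so that $\varepsilon_2\ge\varepsilon_1$. With $\eta=p/\gamma\in[0,1)$ we have
$$a_j+\varepsilon_j=1-\eta k_j.$$
The averages of $a_j$, $\varepsilon_j$, $k_j$, $v_j$ are $a=zA$, $\varepsilon=ze$, $k$, $v$. Using $k=v-\varepsilon$, (4), and (6), we find
$$F_0:=\varepsilon(1-v)-ak-2a\varepsilon v=\frac{z^2A}{1+D}\big[e(1-2e)-(1+e)D-\lambda D^2\big].$$
So we must show that $F_0\le0$.

Put $h=1-2v$ and $\Delta=a-\varepsilon$. The rule is at least as good as a guess, so $h\ge0$. We shall also use
$$a\ge1-v,\qquad \Delta-\eta k=2a-1\ge h,\qquad a\varepsilon\le\tfrac14,\qquad \varepsilon,k\le v\le\tfrac12.\tag{16}$$

(b) *Two deviations.* Apply Proposition 2(c) at $w=b_1$. Here $W(b_1)=\varepsilon_2$ and $W(b_1b_1)\le\varepsilon_2^2$. The remaining state is $b_1b_2=(a_1\varepsilon_1,a_2\varepsilon_2)$. From it the subject can run her rule a third time, or she can answer 2. These two options give
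$$\begin{aligned}F_1&:=\varepsilon_2(1-v_2)-a_1\min(k_1,k_2)-a_1\varepsilon_1v_1-a_2\varepsilon_2v_2\le0,\\F_2&:=\varepsilon_2(1-v_2)-a_1\min(k_1,k_2)-a_1\varepsilon_1\le0.\end{aligned}$$
Write $\varepsilon_1=\varepsilon-x$, $\varepsilon_2=\varepsilon+x$, $k_1=k+d$, and $k_2=k-d$, where $x\ge0$ and $|d|\le k$. Then $a_1=a+x-\eta d$ and $a_2=a-x+\eta d$. Expansion gives
$$\begin{aligned}F_1&=F_0+x[h-(h+2\Delta)x]+E_1,\\F_2&=F_0-a\varepsilon h+(h+\Delta)x+E_2,\end{aligned}\tag{17}$$
where
$$\begin{aligned}E_1&=a_1|d|+(1-a)d+[1+2\Delta-2\eta(v+\varepsilon)]xd+2\eta\varepsilon d^2,\\E_2&=a_1|d|+\varepsilon_2d+\eta(k+\varepsilon_1)d.\end{aligned}$$
If $d\ge0$, then $E_2\ge0$, and (16) gives
$$E_1\ge d\big[1-\eta d+2(1+\Delta-\eta(v+\varepsilon))x\big]\ge0.$$
If $d<0$, then $a_1\ge a+x$ and $a_1-\varepsilon_2\ge\Delta$. Hence, again by (16),
$$E_1\ge|d|(h-2\Delta x),\qquad E_2\ge|d|(\Delta-\eta k-\eta\varepsilon_1)\ge-k\varepsilon.$$

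(c) *Conclusion.* If $(h+2\Delta)x\le h$, then $E_1\ge0$ for either sign of $d$. So (17) gives $F_0\le F_1\le0$.

Otherwise $(h+\Delta)x\ge h/2$, and (17) gives
$$0\ge F_2\ge F_0+h/4-k\varepsilon.\tag{18}$$
Suppose that $F_0>0$. Since $a\ge1-v$,
$$ak<\varepsilon(1-v-2av)\le\varepsilon(1-v)h\le a\varepsilon h.$$
Thus $k\varepsilon\le\varepsilon^2h\le h/4$, which contradicts (18). ∎

### 3.3. Arbitrary rules and multiples of $1/m$.

For $m\ge3$, a subject may distinguish groups of hypotheses almost at once and be unable to distinguish within a group. With $K$ groups her accuracy is $K/m$. The next result shows that these are the only accuracies at which sampling time can be negligible.

**Proposition 8.** (a) *Every attainable pair satisfies*
$$D\ge\frac{\operatorname{dist}(mA,\mathbb Z)}{12m^3}.$$

(b) *Let $mA=K+\delta$, with $K\in\{1,\dots,m-1\}$ and $0\le\delta\le1$. The pair $(A,D)$ is attainable whenever (5) holds and*
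$$D\ge\min\{\delta,\ m(1-\delta)/2\}.$$
*This minimum is at most $\frac m2\operatorname{dist}(mA,\mathbb Z)$. If $D\ge\delta>0$, the densities can be taken distinct.*

*Proof.* (a) We show that the response matrix is nearly idempotent, so that its trace is nearly an integer. Define
$$Q_{ji}=b_i(j)+(1-z_j)1_{\{i=j\}}.$$
This matrix is stochastic. Its columns $Q^i$ lie in $\Gamma_i$, and
$$|\operatorname{tr}Q-mA|=m(1-z)e\le mD.$$
By Proposition 2(b) and monotonicity,
$$W(w)\le\sum_lw_lk_l+\sum_iW(wQ^i).$$
Iterating, we see that $W$ is at most the risk of any bounded procedure in an auxiliary problem without a deadline. In that problem, under hypothesis $l$, each draw costs $k_l$ and has as its law the row $Q_l$.

Fix $i\ne j$ with $x=Q_{ji}>0$, and let $y=Q_{ii}\ge x$. Put
$$B=\{l:Q_{jl}>Q_{il}\},\qquad u=Q_i(B),\qquad d_{ij}=Q_j(B)-Q_i(B).$$
Then $d_{ij}$ is the total variation distance between the two rows. Also $i\notin B$, $u\le1-y$, and $d_{ij}\ge y-x$.

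Starting from $w=Q^i$, draw until $i$ appears or $n+1$ draws have been made. Answer $j$ if the first draw lies in $B$ and $i$ never appears, and answer $i$ otherwise. Under hypothesis $l$ the weight is $Q_{li}$, and if it is positive the mean number of draws is at most $1/Q_{li}$. So the total sampling cost is at most $\sum_lk_l\le mD$, whatever $n$ is. Since $w\in\Gamma_i$,
$$x(u+d_{ij})(1-x)^n-yu(1-y)^n\le mD.\tag{19}$$

If $x\ge2/3$, take $n=0$. The left side of (19) is at least $d_{ij}(x-u)\ge d_{ij}(2x-1)\ge xd_{ij}/2$.

If $x<2/3$, take $n=\lceil1/x\rceil-1\ge1$. The function $s\mapsto s(1-s)^n$ decreases on $[x,1]$, so the left side is at least $xd_{ij}(1-x)^n$. Moreover, $(1-x)^n\ge1/4$, because $x<2/3$ when $n=1$ and $x<1/n$ when $n\ge2$.

In all cases, therefore, $Q_{ji}d_{ij}\le4mD$.

Row $j$ of $Q-Q^2$ is $\sum_iQ_{ji}(Q_j-Q_i)$. The Euclidean norm of $Q_j-Q_i$ is at most $\sqrt2\,d_{ij}$, so the norm of this row is at most $4\sqrt2\,m(m-1)D$. By Weyl's inequality [9, section 3.3], the sum of the moduli of the eigenvalues of a matrix is at most the sum of its singular values. The latter is at most the sum of the Euclidean norms of its rows. Hence the eigenvalues $\xi_1,\dots,\xi_m$ of $Q$ satisfy
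$$\sum_l|\xi_l(1-\xi_l)|\le4\sqrt2\,m^2(m-1)D.$$
Each $\xi_l$ lies within $2|\xi_l(1-\xi_l)|$ of $0$ or $1$. It follows that
$$\operatorname{dist}(mA,\mathbb Z)\le8\sqrt2\,m^2(m-1)D+mD\le12m^3D.$$

(b) We use report experiments with $P_{jj}=1$ for $j<K$. The other $n=m-K+1$ hypotheses form a block and produce only reports in that block. By Proposition 3, it suffices to check the columns of the block.

Suppose first that $D\ge\delta$. Give the block diagonal entries $(1+\delta)/n$ and equal off-diagonal entries. The two values differ by $\delta/(n-1)$, so the rows are distinct if $\delta>0$. For $w$ supported on the block,
$$\sum_i\|wP^i\|-\|w\|\le\delta\,\frac{|w|-\|w\|}{n-1}\le\delta\Big(\rho\,\frac{|w|}n+\lambda\|w\|\Big).$$
We have $nA\ge1+\delta$, because
$$n(K+\delta)-m(1+\delta)=(K-1)(m-K-\delta)\ge0.$$
Together with $D\ge\delta$, this gives $n\kappa\ge\rho\delta$. So $\varphi\le0$ on the cone of weights supported on the block, which is closed under updates. By comparison, $W=\ell$ there. Each column has its maximum on the diagonal, so $P^i\in\Gamma_i$.

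Suppose next that $D\ge m(1-\delta)/2$. Let the block produce only the reports $K$ and $K+1$. Report $K$ has probability $(1+\delta)/2$ under hypothesis $K$, and probability $(1-\delta)/2$ under each hypothesis $j>K$. Again $\operatorname{tr}P=K+\delta$.

Let $w$ be $P^K$ or $P^{K+1}$. The hypotheses $j>K$ have equal weights and identical densities. So the total weight of correct answers that any rule can collect is at most $w_K+w_{K+1}=1$. Since $|w|\ge1$, the second term in the minimum in (9) is at least $|w|-z(1-\kappa)$. The first is $|w|-(1+\delta)/2$. Stopping is therefore optimal if
$$1-\kappa\le(1+\lambda D)(1+\delta)/2.$$
By (5), $\kappa\ge\rho D/m$. Hence $\kappa+\lambda D/2\ge D/m\ge(1-\delta)/2$, and the required inequality follows. ∎

*Remark 9.* We have not determined the exact lower edge for biased rules with $m\ge3$. For unbiased rules with $m\ge5$ and accuracy below the bound in (3), we have shown only that (11) is necessary. There Corollary 4 still reduces the question to one explicit stopping problem. All our results concern a single experimental condition, with equal priors and rewards. Requiring the same densities across conditions could restrict behavior further.

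## 4. Numerical examples.

The table evaluates (1) and the edges of (2), leaving aside the constraint $D\ge D_0$.

| Error rate $e$ | Lower edge, $\lambda=1/2$ | Lower edge, $\lambda=0$ | Curve (1) | Upper edge |
|---|---|---|---|---|
| 0.05 | 0.042 | 0.043 | 0.127 | 0.9 |
| 0.10 | 0.070 | 0.073 | 0.172 | 0.8 |
| 0.20 | 0.096 | 0.100 | 0.190 | 0.6 |
| 0.30 | 0.089 | 0.092 | 0.155 | 0.4 |
| 0.40 | 0.056 | 0.057 | 0.090 | 0.2 |

The deadline has little effect on the lower edge, even when it interrupts half of the nondecision periods. It has no effect on the upper edge.

In the first example, take $m=2$, $p=0$, $T_0=100$, and $A=0.8$. Brownian evidence predicts a mean decision time of about $19$. Proposition 7 shows that the possible values are exactly those between $10$ and $60$. At $10$, the reward rate is $0.8/110$. The subject could instead take the best of three runs of her rule, stopping if the first two agree. In the report experiment this uses $2.32$ runs on average and has accuracy $0.896$, so its rate is $0.896/123.2=0.8/110$. She is exactly indifferent. At $60$, her rate is $0.8/160=0.5/100$, and she is indifferent between deliberating and guessing.

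In the second example, keep $p=0$ and $A=0.8$ and vary $m$. For unbiased rules the lower edge is $0.100$, $0.138$, and $0.154$ for $m=2,3,4$, and it tends to $0.2$ as $m\to\infty$.

Finally, take $m=3$, $p=0$, and $A=2/3$. An unbiased optimal rule must have $D\ge0.16$. By Proposition 8(b), a biased one can have $D=1/T_0$, however large $T_0$ is. The evidence for such a rule separates one hypothesis from the other two in a single sample and says nothing else.
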